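# Approximating Transductive Support Vector Machines: a Linear Ratio for Two Classes and None for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine labels unlabelled points so as to maximize the margin. This problem is non-convex, and it is usually handled by heuristics or by relaxations of unknown quality. We study how well it can be approximated in polynomial time when the offset is fixed, as it is under the usual balance constraint. For two classes and $u$ unlabelled points, we give a deterministic algorithm with ratio $O(u)$, whatever the number of labelled points, the kernel and the scale of the data. Under the exponential time hypothesis, this is optimal up to a factor $\log u$. For three classes, we obtain the ratio $O(u^{3/2})$. For four classes or more, we prove that even an exponential ratio is NP-hard to achieve.

## 1. Introduction

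Unlabelled data are often much cheaper than labelled data. A classical way to use them is to ask the decision boundary to stay away from all the points, labelled or not. For linear and kernel classifiers, this gives the *transductive*, or *semi-supervised, support vector machine* (Vapnik, 1998; Bennett & Demiriz, 1998; Joachims, 1999).

Many methods have been designed to optimize this objective, including local search, the concave-convex procedure, branch-and-bound and semidefinite programming (see Chapelle et al., 2008). Their worst-case behavior is poorly understood. Karnin et al. (2012) pointed out the absence of guarantees and began a rigorous study, but only for the case where no point is labelled. Labelled points make a real difference. They confine the solution to an asymmetric convex set, which the usual Gaussian rounding does not respect. We know of no earlier polynomial-time algorithm for this setting whose ratio is bounded in terms of the number of points.

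We set up the problem in Section 2 and make the following contributions.

- In Section 3, we introduce a convex relaxation, which looks for an ellipsoid of classifiers that all fit the labelled data, together with a procedure to round it.
- In Section 4, we prove that this algorithm has ratio $O(u)$ for the hard margin and $O(u^2)$ for the soft-margin objective. We show that both are optimal up to logarithmic factors.
- In Section 5, we turn to the multiclass problem. Unless P = NP, it admits a polynomial ratio if and only if there are at most three classes.

Section 6 reviews earlier work, Section 7 gives two short examples, and Section 8 lists what remains open. Complete proofs are in Appendix A.

## 2. The Transductive Margin Problem

In this section, we define the two-class problem in its hard and soft forms.

We are given labelled points $(x'_j,y_j)_{j\le \ell}$ in $\mathbb R^d\times\{-1,1\}$ and unlabelled points $(x_i)_{i\le u}$ in $\mathbb R^d$, with $u\ge1$. Classifiers have the form $f(x)=\langle w,x\rangle+\beta$. The hard-margin problem is

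$$
\mathrm{OPT}=\min_w\|w\|\quad\text{subject to}\quad y_jf(x'_j)\ge1\ \ (j\le \ell),\qquad |f(x_i)|\ge1\ \ (i\le u). \tag{1}
$$

Given $C,C'>0$, the soft-margin problem is to minimize

$$
J(w)=\underbrace{\tfrac12\|w\|^2+C\sum_{j\le\ell}\big(1-y_jf(x'_j)\big)_+}_{J_0(w)}+\;C'\sum_{i\le u}\big(1-|f(x_i)|\big)_+ . \tag{2}
$$

When the offset $\beta$ is free, these objectives tend to put all the unlabelled points in one class. The standard remedy is to prescribe the average of $f$ over the unlabelled points (Chapelle & Zien, 2005; Collobert et al., 2006). After centering those points, this amounts to fixing $\beta\in(-1,1)$.

We therefore treat $\beta$ as part of the input, and write $\gamma=1-|\beta|$. Balanced classes, and classifiers without offset, correspond to $\gamma=1$. We assume that (1) is feasible, which holds exactly when the labelled constraints are feasible and no $x_i$ is zero.

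**Definition 1 (Approximation ratio).** An algorithm has ratio $r$ for a minimization problem if it always returns a feasible point whose objective is at most $r$ times the minimum.

For $\beta=0$, ratio $r$ in (1) means that every labelled point is correctly classified, and that the geometric margin over all the points is at least $1/r$ times the best possible.

## 3. Approximation Algorithm

In this section, we describe the relaxation and its rounding.

Guess a bound $\rho$ on the norm of the output, and consider the convex set

$$
D=\{w:\ \|w\|\le\rho,\ \ y_j(\langle w,x'_j\rangle+\beta)\ge1\ \text{ for all }j\}.
$$

Each unlabelled point forbids a *plank* $\{w:|\langle w,x_i\rangle+\beta|<1\}$. We want a point of $D$ outside all $u$ planks.

Let $w^*$ solve (1). Scaling $w^*$ up preserves the labelled constraints and moves all the unlabelled scores. So if $\rho$ is of order $u\,\mathrm{OPT}/\gamma$, then $D$ contains a segment along which each of these scores varies by an amount of order $u$. We do not know this segment. We look instead for an ellipsoid that can play the same role.

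**Relaxation.** Find a center $c\in\mathbb R^d$ and a matrix $B\in\mathbb R^{d\times u}$ such that

$$
\langle x_i,Be_i\rangle\ge1\ \ (i\le u),\qquad c+B\lambda\in D\ \text{ whenever }\|\lambda\|\le4\sqrt u. \tag{3}
$$

These conditions are convex in $(c,B)$. The column $Be_i$ stands for the product of the classifier with the unknown label of $x_i$. The hidden segment gives a solution in which $B$ has rank one.

**Rounding.** Set $z_i=B^\top x_i$ and $m_i=\langle x_i,c\rangle+\beta$, so that $c+B\lambda$ gives $x_i$ the score $\langle z_i,\lambda\rangle+m_i$. After shortening the longest $z_i$, we proceed in two steps.

1. Starting from weights $\omega_i=1$, let
$$
S=\Big(I+\sum_i\omega_iz_iz_i^\top\Big)^{1/2},\qquad q_i=z_i^\top S^{-1}z_i .
$$
While $\omega_iq_i<\operatorname{Tr}S/(2u)$ for some $i$, double $\omega_i$ and recompute.
2. Starting from any signs $\varepsilon\in\{-1,1\}^u$, let
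$$
\lambda=S^{-1}\sum_i\frac{2\varepsilon_i}{q_i}z_i .
$$
While $|\langle z_i,\lambda\rangle+m_i|<1$ for some $i$, flip $\varepsilon_i$ and recompute.

The output is $w=c+B\lambda$. There is no need to solve (3) exactly. We run the ellipsoid method on $(c,B)$ and round its iterates. If the rounded point lies in $D$, we are done. If it does not, it provides a cutting plane.

## 4. Approximation Result

In this section, we first analyze the algorithm on a general convex set. We then derive its ratio for (1) and (2), and a nearly matching lower bound.

### 4.1 Planks and segments

The rounding is a polynomial-time version of the matrix lemma behind the plank theorem of Ball (1991). Ball proves that $\lambda$ exists, with the constant 1 in place of 4.

**Lemma 2 (Rounding).** *Let $z_1,\dots,z_n\in\mathbb Q^n$ satisfy $\langle z_i,e_i\rangle\ge1$, and let $m\in\mathbb Q^n$. One can compute in polynomial time a vector $\lambda\in\mathbb Q^n$ such that*

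$$
\|\lambda\|\le4\sqrt n\qquad\text{and}\qquad|\langle z_i,\lambda\rangle+m_i|\ge1\ \text{ for all }i .
$$

Ball's theorem applies to centrally symmetric bodies, and $D$ is not symmetric. The next result replaces symmetry by the existence of one long segment. A *separation oracle* for $D$ takes a rational point $v$. It either confirms that $v\in D$, or returns a rational $h\ne0$ with $\langle h,v'\rangle\le\langle h,v\rangle$ for all $v'\in D$.

**Theorem 3 (Hidden segment).** *Let $D\subset\mathbb R^d$ be a convex set given by a separation oracle. Let $a_1,\dots,a_u\in\mathbb Q^d$, $m\in\mathbb Q^u$ and rational numbers $\delta,R>0$ be given. There is an oracle-polynomial-time algorithm that either gives up, or returns $v\in D$ with*

$$
|\langle a_i,v\rangle+m_i|\ge1\quad\text{for all } i.
$$

*It does not give up if there exist $v_0,v_1$ of norm at most $R$ such that $D$ contains the $\delta$-neighborhood of $[v_0,v_1]$ and*

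$$
|\langle a_i,v_1-v_0\rangle|\ge9u\quad\text{for all } i.
$$

Lemma 2 and Theorem 3 are proven in Appendices A.1 and A.2.

### 4.2 A linear ratio

We can now state the main result.

**Theorem 4 (Two classes).** *There are deterministic polynomial-time algorithms with ratio $24u/\gamma$ for the hard-margin problem (1), and with ratio $(38u/\gamma)^2$ for the soft-margin problem (2). The same holds when the points are given through a kernel matrix.*

*Sketch for Theorem 4.* For (1), apply Theorem 3 to a segment of the ray through $w^*$. For (2), there are two cases.

- If the optimum leaves some unlabelled point well inside the margin, it pays about $C'\gamma$. Ignoring all the unlabelled points then loses a factor $O(u/\gamma)$.
- Otherwise, the ray through the optimum moves all the unlabelled scores, and Theorem 3 applies to a sublevel set of $J_0$.

The full proof is in Appendix A.3. ∎

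These ratios cannot be improved much. Below, ETH denotes the exponential time hypothesis.

**Theorem 5 (Lower bound).** *Take $\beta=0$, and let $\epsilon>0$. It is NP-hard to achieve ratio $u^{1-\epsilon}$ for (1), or $u^{2-\epsilon}$ for (2). Under ETH, no polynomial-time algorithm has ratio $o(u/\log u)$ for (1), or $o(u^2/\log^2u)$ for (2).*

The proof, in Appendix A.4, arranges the unlabelled points in fine chains, along which the label cannot change unless the margin is tiny. The hard instances are centered and have balanced labels.

### 4.3 Discussion on the setting

**What if the offset is free?** A linear ratio is then elementary. Train a supervised machine on the labelled points. The unlabelled scores cut $(-1,1)$ into at most $u+1$ intervals. Moving the threshold to the middle of the longest one gives ratio $u+1$. Our proof of Theorem 5 covers free offsets for the hard margin, so this rule is nearly optimal. In the language of Theorem 3, a free offset reveals a long segment. The balance constraint removes it.

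**What if all the points have similar norms?** Suppose that $\beta=0$ and that all norms lie within a factor $\kappa$ of each other. One can perturb a multiple of the supervised solution within a Euclidean ball, and the plank theorem of Bang (1951) gives a solution of norm $O(\kappa u)\,\mathrm{OPT}$. Theorem 4 removes the factor $\kappa$. This factor can be arbitrarily large after centering, even if the raw data are normalized. The next section shows that it cannot be removed with four classes.

## 5. Multiclass Considerations

In this section, we consider $K$ classes. We use the margin of Crammer & Singer (2001), which has no offsets. It also underlies the semi-supervised machine of Xu & Schuurmans (2005), whose class-size constraints we omit.

For $W=(w_1,\dots,w_K)$, define the convex regions

$$
\mathcal R_y=\{x:\ \langle w_y-w_z,x\rangle\ge1\ \text{ for all }z\ne y\}.
$$

The problem is

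$$
\mathrm{OPT}=\min_W\|W\|_F\quad\text{subject to}\quad x'_j\in\mathcal R_{y_j}\ \ (j\le\ell),\qquad x_i\in\bigcup_{y\le K}\mathcal R_y\ \ (i\le u). \tag{4}
$$

It is feasible whenever the labelled constraints are feasible and no $x_i$ is zero, as one sees by a generic perturbation followed by scaling. For $K=2$, it is problem (1) with $\beta=0$, up to a factor $\sqrt2$ in the objective.

### 5.1 Three classes

An optimal solution of (4) may leave two losing classes tied at some point, so Theorem 3 does not apply. With three classes, however, any two candidate labels meet every pair of classes. Hence either the label of a point is forced, or each tie at this point can be broken on its own.

**Theorem 6 (Three classes).** *For $K=3$, there is a deterministic polynomial-time algorithm with ratio $80u^{3/2}$ for (4). The hard-margin lower bounds of Theorem 5 also hold for $K=3$.*

The algorithm is given in Appendix A.5.

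**Remark 7 (Link with Bang's conjecture).** Bang (1951) conjectured that planks covering a convex body have total relative width at least one. If this is true, then the value of (4) for $K=3$ can be estimated within a factor $O(u)$ in polynomial time, as we show in Appendix A.5. Unless P = NP, a gap reduction beyond $O(u)$ would therefore refute the conjecture.

### 5.2 Four classes and more

With four classes, labelled points can force two classes to be nearly tied on all the unlabelled points. Neither of the two can then be predicted with a margin, and choosing between the other two becomes a coloring problem.

**Theorem 8 (Four classes).** *Fix $K\ge4$ and an integer $a\ge1$. It is NP-hard to achieve ratio $2^{(\ell+u+d)^a}$ for (4), even on feasible instances.*

The proof is in Appendix A.6.

## 6. Related work

Transductive machines have been optimized through integer programming (Bennett & Demiriz, 1998), label switching (Joachims, 1999), gradient descent (Chapelle & Zien, 2005) and the concave-convex procedure (Collobert et al., 2006). Semidefinite relaxations were proposed by De Bie & Cristianini (2003), Xu et al. (2004) and Xu & Schuurmans (2005). None of these works proves a polynomial-time approximation ratio.

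The closest guarantees concern $\ell=0$ and $\beta=0$, which Karnin et al. (2012) call the furthest hyperplane problem. They rule out a polynomial-time approximation scheme, give exact exponential-time algorithms, and approximate the margin after discarding a fraction of the points. The same problem is a special case of the quadratic programs of Luo et al. (2007), whose semidefinite relaxation achieves ratio $O(u^2)$ on the squared norm. Theorem 4 shows that this ratio survives any number of labelled constraints, although the usual relaxation does not (Section 7).

In Lemma 2, the idea of rescaling rows to balance a matrix square root is due to Ball (1991), and the sign-flipping argument is due to Bang (1951). What we add is the control of the running time. Passing from symmetric to general convex bodies is the subject of Bang's conjecture, which Bakaev & Yehudayoff (2026) prove up to a factor $O(\sqrt d)$. Theorem 6 suffers a similar square-root loss, while Theorem 3 avoids it. Running a rounding procedure inside the ellipsoid method is a standard device (e.g., Carr et al., 2000). The proof of Theorem 8 borrows the encoding of set splitting by two halfspaces from Blum & Rivest (1992).

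## 7. Examples

In this section, two small instances explain our choice of relaxation and of balance constraint.

**Unbounded gap of the semidefinite relaxation.** The usual relaxation replaces the outer product of the label vector by a positive semidefinite matrix with unit diagonal (De Bie & Cristianini, 2003). In primal form, labels become unit vectors $\mathbf y$, equal to $\pm e_1$ on labelled points. One minimizes $\|V\|_F$ over matrices $V$ subject to $\langle\mathbf y,Vx\rangle\ge1$ for every point $x$.

Take $\beta=0$, a positive point $(L,1)$, a negative point $(L,-1)$, and unlabelled points $\pm(1,0)$. Problem (1) requires $|w_1|\ge1$ and $w_2\ge1+L|w_1|$, so $\mathrm{OPT}>L$. Yet the matrix that swaps the two coordinates is feasible for the relaxation, with labels $\pm e_2$ on the unlabelled points, and it has norm $\sqrt2$. The gap is thus unbounded with four points in the plane.

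**Hardness of exact class counts.** Joachims (1999) prescribes the exact number of unlabelled points to be classified as positive. With a hard margin, even feasibility is then NP-hard. Given a graph, take $\beta=0$, an unlabelled point $e_i$ for each vertex, and a negative point $e_i+e_j$ for each edge. The positive vertices must form an independent set. Conversely, any independent set is obtained by setting $w_i=1$ on it and $w_i=-2$ elsewhere.

## 8. Conclusion

We have determined the polynomial-time approximability of the two-class transductive support vector machine up to a logarithmic factor. We have also shown that, unless P = NP, its multiclass version has a polynomial ratio exactly when there are at most three classes. Three questions are left open.

- *The logarithmic factor.* For two classes, our bounds place the best ratio between $u/\log u$ and $u$. We do not know which is correct.
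- *The exponent for three classes.* It lies between $1$ and $3/2$. By Remark 7, closing this gap is related to Bang's conjecture.
- *Very unbalanced classes.* We do not know whether the dependence on $\gamma$ in Theorem 4 is necessary.

## A. Proofs

**Computational conventions.** Inputs are rational, and running times are measured in terms of their bit length. We write "poly" for a polynomial in this length. Matrix norms without a subscript are operator norms.

**Standard facts.** We use the following results.

- **(F1)** A rational convex quadratic program with a finite minimum has a minimizer of polynomial bit size, computable in polynomial time (Kozlov et al., 1979). Each of (1), (2) and (4) is a minimum of such programs over the choice of labels. So each has a minimizer of polynomial bit size.
- **(F2)** Suppose that every query is answered by a halfspace that contains a closed convex set $Q$ and has the query on its boundary, where $Q$ lies in a given ball. For any given $\eta>0$, the central-cut ellipsoid method then finds, in oracle-polynomial time, an ellipsoid of volume at most $\eta$ containing $Q$ (Grötschel et al., 1988, Theorem 3.2.1).
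- **(F3)** The square root of a rational symmetric matrix $A\succeq I$ can be approximated within $2^{-b}$ in time polynomial in $b$ and in the size of $A$.
- **(F4)** Under ETH, there is $\tau_0>0$ such that 3-SAT with $N$ variables and $M$ clauses cannot be decided in time $O(2^{\tau_0(N+M)})$ (Impagliazzo et al., 2001).

### A.1 Proof of Lemma 2

**Shortening the rows.** If $\|z_i\|^2>4n$, divide $(z_i,m_i)$ by a power of two so that $n<\|z_i\|^2\le4n$, and set $d_i=z_i/\|z_i\|^2$. This only strengthens the conclusion to be proven. For the other rows, set $d_i=e_i$. We now have

$$
\|z_i\|^2\le4n,\qquad\langle z_i,d_i\rangle\ge1,\qquad\sum_id_id_i^\top\preceq2I .
$$

For a positive definite matrix $S$, let $q_i(S)=z_i^\top S^{-1}z_i$. The Cauchy–Schwarz inequality gives $1\le q_i(S)\,d_i^\top Sd_i$. Hence

$$
\sum_i\frac1{q_i(S)}\le2\operatorname{Tr}S. \tag{5}
$$

**Balancing the weights.** For $\omega\in[1,\infty)^n$, let

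$$
S_\omega=\Big(I+\sum_i\omega_iz_iz_i^\top\Big)^{1/2},\qquad T(\omega)=\operatorname{Tr}S_\omega .
$$

The trace of the square root is concave on positive definite matrices. So $T$ is concave, and its partial derivatives are $q_i(S_\omega)/2$. Moreover,

$$
\sum_i\omega_iq_i(S_\omega)=\operatorname{Tr}(S_\omega-S_\omega^{-1})\le T(\omega).
$$

Together with (5) and the Cauchy–Schwarz inequality, this gives

$$
\sum_i\sqrt{\omega_i}\le\Big(\sum_i\omega_iq_i(S_\omega)\Big)^{1/2}\Big(\sum_i\frac1{q_i(S_\omega)}\Big)^{1/2}\le\sqrt2\,T(\omega). \tag{6}
$$

Start from $\omega=(1,\dots,1)$, where $T(\omega)^2\le n\operatorname{Tr}S_\omega^2\le5n^3$. At each iteration, use (F3) to compute a rational symmetric matrix $S$ with $\|S-S_\omega\|\le1/(100\,T(\omega))$. Since $I\preceq S_\omega\preceq T(\omega)I$, we have $\|S^2-S_\omega^2\|\le0.03$, and

$$
0.99\,S_\omega\preceq S\preceq1.01\,S_\omega,\qquad S^2\succeq\sum_i\omega_iz_iz_i^\top. \tag{7}
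$$

If $\omega_iq_i(S)<\operatorname{Tr}S/(2n)$ for some $i$, double this $\omega_i$. By concavity and (7), the increase in $T$ is at most

$$
\frac{\omega_iq_i(S_\omega)}2\le\frac{1.01^2\,T(\omega)}{4n}\le\frac{0.26\,T(\omega)}n .
$$

After $s$ doublings, we have $\prod_i\omega_i=2^s$. The inequality of arithmetic and geometric means and (6) give

$$
n\,2^{s/(2n)}\le\sqrt2\,T(\omega)\le\sqrt{10}\,n^{3/2}e^{0.26s/n}.
$$

Since $(\ln2)/2>0.34$, it follows that $e^{0.08s/n}\le\sqrt{10n}$. So the loop stops after $O(n\log 2n)$ doublings, and $T(\omega)$ stays bounded by a polynomial in $n$. At the end, writing $q_i=q_i(S)$,

$$
\omega_iq_i\ge\frac{\operatorname{Tr}S}{2n}\quad\text{for all } i. \tag{8}
$$

**Bounding the norm.** Let $\alpha_i=2/q_i$. For signs $\varepsilon$, let $\lambda(\varepsilon)=S^{-1}\sum_i\varepsilon_i\alpha_iz_i$. By (7), the matrix with columns $\sqrt{\omega_i}\,S^{-1}z_i$ has norm at most one. Using (8) and then (5), we get for every $\varepsilon$

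$$
\|\lambda(\varepsilon)\|^2\le\sum_i\frac{\alpha_i^2}{\omega_i}=4\sum_i\frac1{q_i}\cdot\frac1{\omega_iq_i}\le16n .
$$

**Flipping the signs.** Consider the potential

$$
\Psi(\varepsilon)=\tfrac12\lambda(\varepsilon)^\top S\lambda(\varepsilon)+\sum_i\varepsilon_i\alpha_im_i .
$$

Flipping $\varepsilon_i$ adds $-2\varepsilon_i\alpha_iS^{-1}z_i$ to $\lambda$. Since $\alpha_iq_i=2$, it changes $\Psi$ by

$$
2\alpha_i\big(2-\varepsilon_i(\langle z_i,\lambda\rangle+m_i)\big).
$$

We flip $\varepsilon_i$ only when $|\langle z_i,\lambda\rangle+m_i|<1$. Each flip therefore increases $\Psi$ by at least $2\alpha_i$. This is at least $0.99/n$, because $q_i\le4n/0.99$.

The quadratic part of $\Psi$ stays in $[0,8n\operatorname{Tr}S]$. An index that is ever flipped satisfies $|m_i|\le1+\|z_i\|\,\|\lambda\|\le9n$. Also, $\sum_i\alpha_i\le4\operatorname{Tr}S$ by (5). So the linear part of $\Psi$ varies by at most $72n\operatorname{Tr}S$ during the run.

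There are thus at most $81n^2\operatorname{Tr}S$ flips, which is polynomial in $n$. All the vectors $\lambda(\varepsilon)$ have polynomial bit size. When no flip is possible, $\lambda$ has the required properties. ∎

### A.2 Proof of Theorem 3

If some $a_i$ is zero, give up. Otherwise, run the ellipsoid method on pairs $(c,B)\in\mathbb R^d\times\mathbb R^{d\times u}$, with the Euclidean norm on their entries, starting from the ball of radius $2R+1$. Answer a query $(c,B)$ as follows.

1. If $\langle a_i,Be_i\rangle<1$ for some $i$, return the halfspace $\{(c',B'):\langle a_i,B'e_i\rangle\ge\langle a_i,Be_i\rangle\}$.
2. Otherwise, apply Lemma 2 to the vectors $B^\top a_i$ and the numbers $\langle a_i,c\rangle+m_i$. This gives $\lambda$ with $\|\lambda\|\le4\sqrt u$ such that $v=c+B\lambda$ satisfies $|\langle a_i,v\rangle+m_i|\ge1$ for all $i$. If the oracle confirms that $v\in D$, stop and output $v$.
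3. Otherwise, the oracle returns some $h\ne0$. Return the halfspace $\{(c',B'):\langle h,c'+B'\lambda\rangle\le\langle h,v\rangle\}$.

Any output is correct by construction. Every returned halfspace contains the set

$$
Q=\{(c',B'):\ \langle a_i,B'e_i\rangle\ge1\text{ for all }i,\ \ c'+B'\lambda'\in D\text{ whenever }\|\lambda'\|\le4\sqrt u\}.
$$

Now suppose that $v_0,v_1$ exist. Let $\sigma_i$ be the sign of $\langle a_i,v_1-v_0\rangle$, and set

$$
c^*=\frac{v_0+v_1}2,\qquad B^*=\frac{(v_1-v_0)\,\sigma^\top}{8u}.
$$

Then $\langle a_i,B^*e_i\rangle\ge9/8$. If $\|\lambda'\|\le4\sqrt u$, then $|\langle\sigma,\lambda'\rangle|\le4u$, so $c^*+B^*\lambda'\in[v_0,v_1]$. It follows that $Q$ contains the closed ball around $(c^*,B^*)$ of radius

$$
\delta'=\min\Big\{1,\ \frac{\delta}{6u},\ \frac1{8\max_i\|a_i\|}\Big\}.
$$

This ball lies in the initial one, since $\|c^*\|\le R$ and $\|B^*\|_F\le R$.

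Apply (F2) to this ball, with $\eta$ smaller than its volume and $\log(1/\eta)$ polynomial. No ellipsoid of volume $\eta$ contains the ball, so the method must stop at step 2 before producing one. The algorithm gives up if it has not stopped within the corresponding time bound. ∎

### A.3 Proof of Theorem 4

In both parts, we apply Theorem 3 with $a_i=x_i$, $m_i=\beta$, $\delta=2^{-\mathrm{poly}}$ and $R=2^{\mathrm{poly}}$. We try every power of two $\rho$ between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and keep the best output. By (F1), the polynomials can be fixed in advance so as to cover the values used below.

**Hard margin.** Let $w^*$ be optimal, and let $D$ be the set defined in Section 3. Since $|\langle w^*,x_i\rangle+\beta|\ge1$, we have $|\langle w^*,x_i\rangle|\ge\gamma$. In particular, $w^*\ne0$. Take

$$
v_0=2w^*,\qquad v_1=(2+9u/\gamma)\,w^*,
$$

so that $|\langle x_i,v_1-v_0\rangle|\ge9u$ for all $i$.

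The $j$-th labelled constraint reads $y_j\langle w,x'_j\rangle\ge1-y_j\beta$, and its right-hand side is at least $\gamma$. It therefore holds on $[v_0,v_1]$ with slack at least $\gamma$.

Choose the power of two $\rho$ with $12u\,\mathrm{OPT}/\gamma\le\rho<24u\,\mathrm{OPT}/\gamma$. The norm constraint holds on the segment with slack at least $\mathrm{OPT}$. So $D$ contains a $2^{-\mathrm{poly}}$-neighborhood of the segment. Theorem 3 returns a feasible point of norm at most $\rho$.

**Soft margin.** Let $w^*$ minimize $J$. We add a minimizer $w_0$ of $J_0$ to the list of candidate outputs.

Suppose first that $|\langle w^*,x_i\rangle|<\gamma/2$ for some $i$. Then the score of $x_i$ has absolute value below $1-\gamma/2$, so $J(w^*)\ge C'\gamma/2$. Therefore

$$
J(w_0)\le J_0(w^*)+uC'\le(1+2u/\gamma)\,J(w^*).
$$

Otherwise, take $v_0=w^*$ and $v_1=(1+18u/\gamma)\,w^*$, so that again $|\langle x_i,v_1-v_0\rangle|\ge9u$. For $s\ge1$, $b\ge0$ and any real $t$, we have $(b-st)_+\le s\,(b-t)_+$. Taking $b=1-y_j\beta$ shows that $J_0(sw^*)\le s^2J_0(w^*)$. On the segment, $J_0$ is thus at most

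$$
\rho_0=(19u/\gamma)^2J_0(w^*).
$$

We have $\rho_0\ge2^{-\mathrm{poly}}$, because $w^*$ is nonzero and has polynomial bit size.

Choose the power of two $\rho\in[2\rho_0,4\rho_0)$, and let $D=\{J_0\le\rho\}$. Subgradients of $J_0$ give a separation oracle. Since $J_0$ is $2^{\mathrm{poly}}$-Lipschitz near the segment, $D$ contains a $2^{-\mathrm{poly}}$-neighborhood of it. Theorem 3 returns a point $w\in D$ with no unlabelled loss, and

$$
J(w)\le\rho\le(38u/\gamma)^2J(w^*).
$$

**Kernels.** Let $G$ be the Gram matrix of all the points. An optimal classifier is a combination of the points with some coefficient vector $v$. Its scores are the entries of $Gv$ plus $\beta$, and its squared norm is $v^\top Gv$. Both arguments apply unchanged in the variable $v$. ∎

### A.4 Proof of Theorem 5 and of the lower bound in Theorem 6

We treat problem (4) for $K\in\{2,3\}$. To cover free offsets as well, we allow scores $f_y(x)=\langle w_y,x\rangle+b_y$ when extracting an assignment, and we use no offsets when building a solution.

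**Construction.** Take a 3-CNF formula with $N$ variables and $M$ clauses, each with exactly three literals, and an integer $F\ge1$. Work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. Let $p_j=\lceil\sqrt N\rceil e_j$. For a clause $E$, let $p_E$ be the sum of the three vectors $\pm p_j$ of its literals, with a minus sign for negated variables.

The points $e_0$ and $5e_0\pm p_j$ are labelled 1, and their opposites are labelled 2. The unlabelled points are the *chains*

$$
\{p_j-te_0:\ t\in[-3,3]\cap F^{-1}\mathbb Z\},\qquad\{p_E-te_0:\ t\in[-16,-5]\cap F^{-1}\mathbb Z\},
$$

together with their opposites. The instance is feasible, and $F\le u\le24F(N+M)$.

**A satisfiable formula gives $\mathrm{OPT}\le\sqrt{34}$.** Define $w$ by $\langle w,e_0\rangle=1$ and $\langle w,p_j\rangle=\pm4$, according to a satisfying assignment. Then $\|w\|^2\le17$, and $\langle w,p_E\rangle\ge-4$ for every clause. Every point $x$ of the instance has $|\langle w,x\rangle|\ge1$, with the correct sign on labelled points. So $W=(w,-w)$ or $W=(w,-w,0)$ is feasible.

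**A solution with $\|W\|_F<\sqrt2F$ gives a satisfying assignment.** Consecutive points of a chain are at distance $1/F$. If they had different labels $y$ and $z$, we would have $\|w_y-w_z\|\ge2F$, and hence $\|W\|_F\ge\sqrt2F$. So each chain has a single label. By convexity, the whole segment that it spans lies in one region $\mathcal R_y$.

A chain and its opposite cannot both lie in $\mathcal R_3$. Indeed, the midpoint of $p-te_0$ and $-p+(t+2)e_0$ is $e_0$, which lies in $\mathcal R_1$. So the function $f_1-f_2=\langle w,\cdot\rangle+b$ has no zero on at least one of the two segments.

The labelled points $\pm e_0$ give $|b|<\langle w,e_0\rangle$. Normalize $(w,b)$ so that $\langle w,e_0\rangle=1$. Then $|b|<1$, and the other labelled points give $|\langle w,p_j\rangle|\le5$.

For a chain built on $p$, the absence of a zero means that one of the numbers $\langle w,p\rangle\pm b$ lies outside the range of $t$. Consequently,

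$$
\langle w,p_j\rangle\notin[-2,2],\qquad\langle w,p_E\rangle\notin[-15,-6].
$$

Set variable $j$ to true when $\langle w,p_j\rangle>0$. Each false literal contributes a number in $[-5,-2)$ to $\langle w,p_E\rangle$. So no clause has three false literals.

**Consequences.** The gap between the two cases is

$$
\frac F{\sqrt{17}}>\frac u{100(N+M)} .
$$

Any algorithm with ratio at most $u/(100(N+M))$ therefore decides the formula. Taking $F=(100(N+M))^{\lceil1/\epsilon\rceil}$ shows that ratio $u^{1-\epsilon}$ is NP-hard.

Next, suppose that a polynomial-time algorithm has ratio $o(u/\log u)$. Fix $\tau>0$ and take $F=2^{\lceil\tau(N+M)\rceil}$, so that $\log_2u\ge\tau(N+M)$. For large formulas, the ratio is below $u/(100(N+M))$. The algorithm then decides 3-SAT in time $2^{O(\tau(N+M))}$, up to polynomial factors. For small $\tau$, this contradicts (F4).

For the soft margin, take $\beta=0$ and $C=C'=F^2$. A satisfiable formula gives $\min J\le17/2$. If $J(w)<F^2/2$, then $\|w\|<F$ and every margin exceeds $1/2$. In that case $W=(w,-w)$ is feasible for (4) with $\|W\|_F<\sqrt2F$, so the formula is satisfiable. The gap is $F^2/17$, the square of the previous one. ∎

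### A.5 Proof of the upper bound in Theorem 6 and of Remark 7

We run the following procedure for every power of two $\rho$ between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and keep the best output.

**Propagating forced labels.** Let $\mathcal L$ be the labelled set. For each remaining unlabelled point $x_i$, let $A_i$ be the set of labels $y$ for which the supervised problem on $\mathcal L\cup\{(x_i,y)\}$ has a solution of norm at most $\rho$. These sets are computable by (F1).

If some $A_i$ is empty, give up. If some $A_i$ is a singleton, move $x_i$ to $\mathcal L$ with that label and start again. If no unlabelled point remains, output the supervised solution on $\mathcal L$, which has norm at most $\rho$.

Suppose that $\rho\ge\mathrm{OPT}$, and fix an optimal $W^*$. By induction, $W^*$ satisfies $\mathcal L$ at every stage, and its label for $x_i$ belongs to $A_i$. So the procedure does not give up.

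**Breaking the ties.** We may now assume that some points remain, and that each has $|A_i|\ge2$. Index by $k\le n$ the combinations of a remaining point $x_i$ and an unordered pair of classes $\{y,z\}$. We have $n\le3u$.

Since $K=3$, the pair meets $A_i$, say in $y$. Let $a_k(W)=\langle w_y-w_z,x_i\rangle$, and let $V_k$ be the supervised solution on $\mathcal L\cup\{(x_i,y)\}$. Then $V_k$ satisfies $\mathcal L$, $\|V_k\|_F\le\rho$ and $a_k(V_k)\ge1$.

Let $s=\lceil4\sqrt n\rceil+1$. Apply Lemma 2 with $z_k=(a_k(V_l))_{l\le n}$ and $m_k=s\sum_la_k(V_l)$, and output

$$
W=\sum_{l\le n}(s+\lambda_l)V_l .
$$

All the coefficients are at least one, so $W$ satisfies $\mathcal L$. Also, $|a_k(W)|\ge1$ for all $k$, so the top class at each remaining point wins by at least one. Thus $W$ is feasible. Since $\|\lambda\|_1\le4n$,

$$
\|W\|_F\le(ns+4n)\rho\le(4n^{3/2}+6n)\rho\le39u^{3/2}\rho .
$$

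Taking $\rho\in[\mathrm{OPT},2\,\mathrm{OPT})$ proves the upper bound. ∎

**Proof of Remark 7.** Let $\rho$ be the smallest value tried for which the propagation does not give up. Then $\rho<2\,\mathrm{OPT}$. If no point remains, then $\mathrm{OPT}\le\rho$.

Otherwise, consider the convex set $V_1+3n\operatorname{Conv}(0,V_1,\dots,V_n)$. All its points satisfy $\mathcal L$ and have norm at most $(3n+1)\rho$. On this set, each $a_k$ ranges over an interval of length at least $3n$. So the planks $\{|a_k|\le1\}$ have total relative width at most $2/3$. Under Bang's conjecture they leave a point uncovered, and this point is feasible. Hence $\rho/2<\mathrm{OPT}\le(9u+1)\rho$. ∎

### A.6 Proof of Theorem 8

Given a family of three-element subsets of $\{1,\dots,N\}$, it is NP-hard to decide whether there is a two-coloring with no monochromatic subset (Lovász, 1973). We reduce from this problem.

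**Construction.** Use orthonormal vectors $e_0,\dots,e_N$ and $g_3,\dots,g_K$, and a positive integer $L$. The unlabelled points are $e_1,\dots,e_N$. There are two kinds of labelled points.

- For each $y\ge3$ and each $p\in\{e_0,e_0+e_1,\dots,e_0+e_N\}$, the point $Lp+g_y$ has label $y$.
- For each subset $E$ in the family, the point $L\sum_{j\in E}e_j+g_3$ has label 3.

The choice $w_1=w_2=0$, with $w_y=e_0+g_y$ for $y\ge3$, satisfies the labelled constraints. So the instance is feasible.

**A valid coloring gives a small solution.** Keep $w_y=e_0+g_y$ for $y\ge3$. For $y\in\{1,2\}$, let $w_y$ have coefficient $1$ on each $e_j$ of color $y$, coefficient $-2$ on each $e_j$ of the other color, and coefficient zero on $e_0$ and on the vectors $g_z$.

Each $e_j$ then lies in the region of its color. At $Lp+g_y$, class $y$ scores $L+1$ and every other class scores at most $L$. At the point of a subset $E$, class 3 scores one and the classes above 3 score zero. Classes 1 and 2 score at most zero there, because $E$ contains both colors. So

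$$
\mathrm{OPT}\le\sqrt{5N+2K}.
$$

**A solution with $\|W\|_F<L/4$ gives a valid coloring.** For such a solution, $\|w_y-w_z\|<L/2$ for all $y,z$. Take distinct $y,z\ge3$. The constraint at $Lp+g_y$ gives $\langle w_y-w_z,p\rangle>-1/2$, and the constraint at $Lp+g_z$ gives $\langle w_y-w_z,p\rangle<1/2$. Using this for $p=e_0$ and for $p=e_0+e_j$, we obtain

$$
|\langle w_y-w_z,e_j\rangle|<1 .
$$

Since $K\ge4$, every $y\ge3$ has such a rival $z$. Hence each $e_j$ lies in $\mathcal R_1$ or in $\mathcal R_2$, which defines a coloring.

If a subset $E$ had the single color $y$, then

$$
\Big\langle w_3-w_y,\ L\sum_{j\in E}e_j+g_3\Big\rangle<-3L+\frac L2<0,
$$

contradicting the label of this point. So the coloring is valid.

**Choice of $L$.** The numbers $\ell$, $u$ and $d$ do not depend on $L$. Take

$$
L=8(5N+2K)\,2^{(\ell+u+d)^a},
$$

which has polynomial bit length. An algorithm with ratio $2^{(\ell+u+d)^a}$ returns a solution of norm below $L/4$ if and only if a valid coloring exists. ∎
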